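# Dendritic trafficking with growth: a short proof of low-gain exponential stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neurons regulate their activity by adjusting both the production of ion channels and the size of their dendrites. Aljaberi, O'Leary and Forni modeled the two mechanisms and stated that their closed loop is globally exponentially stable for low feedback gain and slow growth. We replace their singular perturbation argument by one weighted $\ell_1$ estimate. It gives an explicit gain threshold for any prescribed positive lower bound on the growth time constant. The threshold is uniform over all positive calcium targets for their growth law, and over bounded sets of targets for general growth laws. Read literally, the original statement fails, because production can become negative and length can vanish. For targets above the resting calcium level, we prove the exponential estimate from every physical initial state, for as long as the solution stays physical. If production is clipped at zero and length at an arbitrarily small floor, the estimate holds for all time, and for lower targets too.

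## I. INTRODUCTION

A neuron has two ways to correct a lasting error in its average activity. Through synaptic scaling it changes the number of channels and receptors at its synapses [2]. Through structural plasticity it extends or retracts its neurites [3]. The two interact, since the cargo needed for channel synthesis travels along the dendrites that are growing. Transport also delays the feedback, and high gains can cause oscillations [4].

Aljaberi, O'Leary and Forni [1] combined both mechanisms in one model. Their Theorem 4.1 asserts global exponential stability for every calcium target, provided that the gain is small and growth is slow. Their argument treats the fast dynamics with a quadratic differential Lyapunov function [5] and Sylvester's criterion. It treats the slow dynamics by implicit differentiation of the steady state. The two are joined by a singular perturbation theorem [6, Theorem 11.4], whose conclusion is local. A related model with linear transport and no growth is analyzed along similar lines in [7].

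We give a direct proof, whose only tool beyond basic facts on differential equations is Brouwer's fixed point theorem. Several ingredients are known. The $\ell_1$ norm is a classical Lyapunov function for compartmental systems [8]. The closest result is due to Zarai, Margaliot and Tuller [9], who prove $\ell_1$ contraction for bidirectional crowded transport with fixed capacities and obtain an equilibrium from an invariant box. Weighted sums of subsystem norms are also standard [10], [11].

The step that handles growth is to compare the cargo with the *equilibrium occupancy multiplied by the current capacity*. This removes the singularity of the transport rates at zero length. It also shows that growth perturbs transport only through terms proportional to the feedback gain. There is then no need to split the system into fast and slow parts.

The statement in [1] needs a correction, because its equations do not preserve their physical state space. We prove the exponential estimate on that whole space, up to a possible exit time, for targets above the resting calcium level. The same calculation proves global exponential stability when production and length are clipped.

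Sections II and III recall the model and explain the correction. Section IV states and discusses the theorem, and Section V concludes. Proofs are given in the appendices.

## II. SYNAPTIC SCALING

### A. Cargo transport

Let $m_0$ be the cargo in the soma, and let $m_1,\dots,m_n$ be the cargo in $n$ dendritic compartments of capacity $c$. In terms of the occupancies $y_i=m_i/c$, the transport equations of [1] are

$$
\dot m_0=u-J_0-\omega_m m_0,\qquad \dot m_i=J_{i-1}-J_i-\omega_m m_i\quad(1\le i\le n),\tag{1}
$$

where $u$ is the production rate and the fluxes are

$$
\begin{aligned}
J_0&=m_0\,c\,(1-y_1),\qquad J_n=0,\\
J_i&=v_f\,y_i(1-y_{i+1})-v_b\,y_{i+1}(1-y_i)\quad(1\le i<n).
\end{aligned}\tag{2}
$$

The rates in [1] carry a factor $1/c^2$. Its effect, visible in (2), is that the dendritic fluxes depend on the occupancies alone.

### B. Channels and calcium

The channel densities obey

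$$
\dot g_i=s_i m_i-\omega_g g_i\quad(1\le i\le n),\qquad g_{avg}=\frac1n\sum_{i=1}^n g_i .\tag{3}
$$

The calcium concentration is $h(g_{avg})$, where

$$
h(r)=\frac{\alpha}{1+\exp(-V(r)/\beta)},\qquad V(r)=\frac{rE_g+g_{leak}E_{leak}}{g_{leak}+r}.
$$

We call $h(0)$ the resting level.

### C. Regulation of production

Writing $T$ for the calcium target, production follows the leaky integral law

$$
\dot u=k_u e-\omega_u u,\qquad e=T-h(g_{avg}).\tag{4}
$$

**Assumption 1.** The constants $\omega_m,\omega_g,\omega_u,\alpha,\beta,g_{leak},T$ are positive. The rates $v_f,v_b,s_i$ are nonnegative, and $s=\max_i s_i>0$.

These are the physical signs of the parameters. The further condition $E_g+\beta\ln(\alpha/T)\ne0$ of [1] is not needed.

We use only two properties of $h$ on $[0,\infty)$. It takes values in $(0,\alpha)$, so that $e\in[T-\alpha,T]$. It also has a Lipschitz constant $H>0$, since $|h'|\le\alpha|E_g-E_{leak}|/(4\beta g_{leak})$.

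## III. STRUCTURAL PLASTICITY AND THE STATE SPACE

The dendritic length $L$ sets the capacity through

$$
\tau\dot L=\phi(e)-\omega_L L,\qquad c=L/n.\tag{5}
$$

Here $\omega_L>0$, and $\phi$ is locally Lipschitz and strictly increasing, with $\phi(0)=0$.

Let $P(T)$ be the Lipschitz constant of $\phi$ on $[T-\alpha,T]$. We allow any set $\mathcal T\subset(0,\infty)$ of targets for which

$$
\Gamma:=\sup_{T\in\mathcal T}T\,P(T)<\infty .\tag{6}
$$

Every bounded set qualifies. In particular $(0,\alpha]$ does, and it contains all attainable calcium levels. For the growth law $\phi(e)=\tanh(e/2\eta)$, $\eta>0$, used in [1], one can take $\mathcal T=(0,\infty)$. Indeed $T\le\alpha+|e|$ on $[T-\alpha,T]$, while $\phi'\le1/(2\eta)$ and $|e|\phi'(e)\le1/2$. Hence $\Gamma\le\alpha/(2\eta)+1/2$.

The state is $x=(m,g,u,L)$, and the physical state space is

$$
\mathcal X=\{x:\ m\ge0,\ g\ge0,\ u\ge0,\ L>0\}.
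$$

We do not need the additional constraint $m_i\le c$ of [1].

Two examples show that [1, Theorem 4.1] cannot hold literally. Both use $k_u=0$, which that theorem includes, and both work for every $\tau$.

*Low targets.* An equilibrium in $\mathcal X$ must have $u=0$. Summing (1) gives $m=0$, so $g=0$ and $L=\phi(T-h(0))/\omega_L$. Thus there is no equilibrium in $\mathcal X$ when $T\le h(0)$.

*Exit from $\mathcal X$.* Start with $m=0$, $u=0$ and $h(g_{avg})>T$, which is possible for the parameter values of [1]. Then $m$ stays zero and $g$ decays independently of $L$. So $\phi(e)\le-\varepsilon<0$ on some interval $[0,t_0]$. If $L(0)<\varepsilon t_0/\tau$, the length reaches zero, where the model is undefined. For $k_u>0$, the same initial state makes $u$ negative at once.

A global statement must therefore either stop at the exit from $\mathcal X$ or specify what happens there. We cover both options. For the second, fix a floor $\ell>0$ and define the *clipped loop* by the replacements

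$$
u\ \to\ u^+=\max(u,0)\ \text{ in (1)},\qquad c=\max(L,\ell)/n\ \text{ in (5)}.\tag{7}
$$

The clipped loop coincides with (1)–(5) wherever $u\ge0$ and $L\ge\ell$.

## IV. HOMEOSTASIS BY LOW-GAIN SCALING AND GROWTH ADAPTATION

At low gain the equilibrium dendrite carries little cargo, so a change of capacity displaces little cargo. The feedback loop through $L$ is therefore weak whenever the loop through $u$ is weak. The theorem makes this quantitative.

**Theorem 4.1.** Suppose that Assumption 1 and (6) hold. Choose any $\bar\tau>0$ and set

$$
\rho=\frac{\omega_L}{\omega_m\bar\tau},\qquad
\bar k_u=\frac{n\,\omega_m\omega_g\omega_u}{sH}\left(3+\frac{(7+4\rho)\,\Gamma}{n\,\omega_m\omega_L}\right)^{-1}.\tag{8}
$$

Let $0\le k_u<\bar k_u$, $\tau>\bar\tau$ and $T\in\mathcal T$.

**(a)** If $T>h(0)$, the closed loop (1)–(5) has a unique equilibrium $x^*$ in $\mathcal X$. There are $K,\lambda>0$, independent of the initial state, such that every solution starting in $\mathcal X$ satisfies

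$$
|x(t)-x^*|\le K\exp(-\lambda t)\,|x(0)-x^*|\tag{9}
$$

for as long as it remains in $\mathcal X$.

**(b)** For every $\ell>0$, the clipped loop has a globally exponentially stable equilibrium on $\{m\ge0,\ g\ge0,\ u,L\in\mathbb R\}$. That is, every solution starting in this set stays in it and satisfies an estimate (9) for all $t\ge0$.

The thresholds do not depend on $\ell$ or on the choice of $T\in\mathcal T$. If $T>h(0)$ and $\ell$ is at most the equilibrium length in (a), the two equilibria coincide, by uniqueness.

We make three observations. First, *the exponential estimate does not require timescale separation*. Any $\bar\tau$ is allowed, and faster growth only lowers the threshold (8). This is consistent with the oscillations found in [1] when $\tau$ is reduced. The threshold is conservative, being proportional to the small leak $\omega_u$, and we do not claim that it covers the gains simulated there.

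Second, *slow growth helps to keep the unclipped solution physical*. The next proposition is not used in the proof of the theorem. It gives initial states for which (a) applies for all time. Put $M=\sum_{i=0}^n m_i$, $\gamma=(T-h(0))/H$ and

$$
\mathcal R=\Big\{x\in\mathcal X:\ g_{avg}\le\gamma,\ \ M\le\frac{n\omega_g\gamma}{s},\ \ u\le\frac{n\omega_m\omega_g\gamma}{s}\Big\}.
$$

**Proposition 1.** In the setting of Theorem 4.1(a), a solution of (1)–(5) stays in $\mathcal X$, and satisfies (9), for all $t\ge0$ in each of the following cases.

1. It starts in $\mathcal R$. The initial length can be any positive number.
2. It starts in a given compact set $\mathcal K\subset\mathcal X\cap\{u>0\}$, and $k_u$ and $1/\tau$ are below positive thresholds that depend on $\mathcal K$ and $T$.

Third, *the choice of norm matters*. Write the Jacobian of (1) with respect to $m$ as $A-\omega_m I$. The argument in [1] starts from the inequality $A+A^{\top}\preceq0$. Conservation of cargo gives $\mathbf 1^{\top}A=0$, so that inequality would force $(A+A^{\top})\mathbf 1=0$, and hence $A\mathbf 1=0$. At $m=0$, however, the first entry of $A\mathbf 1$ is $-c$. The Euclidean inequality therefore fails. In the $\ell_1$ norm, conservation of cargo gives the required sign directly.

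## V. CONCLUSIONS

One weighted $\ell_1$ distance proves the low-gain exponential estimate for the model of [1], with an explicit threshold and without reduction to fast and slow subsystems. For the original equations and targets above the resting level, the estimate holds throughout the physical state space, which solutions may leave. For the clipped equations it gives global exponential stability. The stabilizing effect of growth at high gain, seen in the simulations of [1], lies outside this argument.

## APPENDIX A: PROOF OF THEOREM 4.1

We prove (a) and (b) together, using (7) with $\ell\ge0$. Case (a) is $\ell=0$, for which (7) changes nothing on $\mathcal X$. Part 1 finds an equilibrium, Part 2 estimates the transport, and Part 3 closes the loop.

*Part 1: an equilibrium with small occupancy*

Put $\bar m=k_uT/(\omega_u\omega_m)$. For $\xi=(m_0,y,e)$ in the box $B=[0,\bar m]\times[0,1]^n\times[T-\alpha,T]$, define

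$$
u=\frac{k_ue}{\omega_u},\quad L=\frac{\phi(e)}{\omega_L},\quad c=\frac{\max(L,\ell)}{n},\quad m_i=cy_i,\quad g_i=\frac{s_im_i}{\omega_g}.
$$

The remaining equilibrium conditions are $F(\xi)=0$, where

$$
F_0=u^+-J_0-\omega_mm_0,\qquad F_i=J_{i-1}-J_i-\omega_mcy_i,\qquad F_{n+1}=T-h(g_{avg})-e .
$$

The map $F$ is continuous on $B$. Each $F_j$ is nonnegative when $\xi_j$ is at its lower end and nonpositive when $\xi_j$ is at its upper end:

- For $F_0$, use $0\le u^+\le\omega_m\bar m$ and $J_0\ge0$, with $J_0=0$ at $m_0=0$.
- For $F_i$, (2) gives $J_{i-1}\ge0\ge J_i$ at $y_i=0$, and $J_{i-1}\le0\le J_i$ at $y_i=1$.
- For $F_{n+1}$, use $0<h<\alpha$.

Brouwer's theorem says that a continuous self-map of a nonempty compact convex set in Euclidean space has a fixed point. Apply it to $\xi\mapsto\Pi(\xi+F(\xi))$, where $\Pi$ is the projection onto $B$. At a fixed point $\xi^*$, $F_j>0$ would place $\xi_j^*$ at its upper end, and $F_j<0$ at its lower end. Both are excluded, so $F(\xi^*)=0$. (This is the usual Poincaré–Miranda argument.)

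In case (b), $c^*>0$ by definition. In case (a), $e^*\le0$ would give $c^*=0$ and $g^*=0$, hence $e^*=T-h(0)>0$, a contradiction. So $e^*>0$, which gives $c^*>0$ and $x^*\in\mathcal X$.

Dividing $F_1+\dots+F_n=0$ by $c^*$ yields

$$
\mu:=\omega_m\sum_{i=1}^n y_i^*=m_0^*(1-y_1^*)\le\frac{k_uT}{\omega_u\omega_m}.\tag{10}
$$

*Part 2: transport relative to a moving reference*

Consider a solution with $m\ge0$, $g\ge0$ and $c>0$. Write $\delta w=w-w^*$ for any variable $w$, and define

$$
z_0=\delta m_0,\qquad z_i=m_i-c\,y_i^*=c\,\delta y_i\quad(1\le i\le n).
$$

Then $\delta m_i=z_i+y_i^*\delta c$ for $i\ge1$. Subtracting the equilibrium equations from (1) gives

$$
\begin{aligned}
\dot z_0&=\delta(u^+)-\delta J_0-\omega_mz_0,\\
\dot z_i&=\delta J_{i-1}-\delta J_i-\omega_mz_i-y_i^*(\omega_m\delta c+\dot c).
\end{aligned}\tag{11}
$$

All these functions are locally Lipschitz in time. Derivatives are taken almost everywhere, and $\frac{d}{dt}|w|=\operatorname{sgn}(w)\dot w$ in that sense.

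The flux differences have the form

$$
\delta J_0=a_0z_0-b_0z_1+\mu\,\delta c,\qquad \delta J_i=a_iz_i-b_iz_{i+1}\quad(1\le i<n),\tag{12}
$$

with time-dependent coefficients $a_i,b_i\ge0$. For $J_0$, write $J_0=m_0\big(c(1-y_1^*)-z_1\big)$ and use (10). This gives $a_0=c(1-y_1^*)$ and $b_0=m_0$.

For $1\le i<n$, put $d=v_f-v_b$, so that $J_i=v_fy_i-v_by_{i+1}-d\,y_iy_{i+1}$. The difference can be expanded in two ways:

$$
\begin{aligned}
c\,\delta J_i&=(v_f-d\,y_{i+1}^*)\,z_i-(v_b+d\,y_i)\,z_{i+1}\\
&=(v_f-d\,y_{i+1})\,z_i-(v_b+d\,y_i^*)\,z_{i+1}.
\end{aligned}
$$

Since $y\ge0$ and $y^*\in[0,1]^n$, both brackets are nonnegative in the first line if $d\ge0$, and in the second line if $d<0$. This proves (12).

Let $Z=\sum_{i=0}^n|z_i|$ and $\sigma_i=\operatorname{sgn}z_i$. The term $a_iz_i-b_iz_{i+1}$ is subtracted in $\dot z_i$ and added in $\dot z_{i+1}$. Its contribution to $\dot Z$ is therefore

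$$
a_i(\sigma_{i+1}z_i-|z_i|)+b_i(\sigma_iz_{i+1}-|z_{i+1}|)\le0 .
$$

The term $\mu\,\delta c$ appears twice in (11), and $|\delta(u^+)|\le|\delta u|$. Using (10) for the last terms in (11), we obtain

$$
\dot Z\le-\omega_mZ+|\delta u|+3\mu|\delta c|+\frac{\mu}{\omega_m}|\dot c| .\tag{13}
$$

*Part 3: a weighted sum for the closed loop*

Set

$$
U=|\delta u|,\qquad G=\frac1n\sum_{i=1}^n|\delta g_i|,\qquad \Lambda=\frac{|\delta L|}{n},\qquad p=\frac{P(T)H}{n\omega_L}.
$$

Then $|\delta e|\le HG$ and $|\delta c|\le\Lambda$. From $\tau\dot L=\phi(e)-\phi(e^*)-\omega_L\delta L$ and $\tau>\bar\tau$ we also get $|\dot c|\le|\dot L|/n\le\rho\,\omega_m(\Lambda+pG)$. Thus (4), (13), (3) and (5) give, in turn,

$$
\begin{aligned}
\dot U&\le-\omega_uU+k_uHG,\\
\dot Z&\le-\omega_mZ+U+(3+\rho)\mu\Lambda+\rho\mu pG,\\
\dot G&\le-\omega_gG+\frac sn\Big(Z+\frac{\mu}{\omega_m}\Lambda\Big),\\
\frac{\tau}{\omega_L}\dot\Lambda&\le-\Lambda+pG .
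\end{aligned}
$$

For $\theta>0$, let

$$
W=\frac{3}{\omega_u}U+2Z+\frac{n\omega_m}{s}G+\frac{\theta\tau}{\omega_L}\Lambda .
$$

Adding the four inequalities with the corresponding weights,

$$
\dot W\le-U-\omega_mZ-\big(\theta-(7+2\rho)\mu\big)\Lambda-\Big(\frac{n\omega_m\omega_g}{s}-\frac{3k_uH}{\omega_u}-(\theta+2\rho\mu)p\Big)G .\tag{14}
$$

By (10), (6) and (8),

$$
\frac{3k_uH}{\omega_u}+(7+4\rho)\mu p\le\frac{k_uH}{\omega_u}\Big(3+\frac{(7+4\rho)\Gamma}{n\omega_m\omega_L}\Big)<\frac{n\omega_m\omega_g}{s}.
$$

So all four coefficients in (14) are negative when $\theta$ is slightly larger than $(7+2\rho)\mu$. Hence $\dot W\le-\lambda W$ for some $\lambda>0$ that does not depend on the solution.

The quantities $Z$ and $\sum_{i=0}^n|\delta m_i|$ differ by at most $(\mu/\omega_m)\Lambda$. Thus $W$ lies between two fixed positive multiples of $|x-x^*|$, and (9) follows. Applying (9) to a constant solution shows that the equilibrium is unique. This proves (a).

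In case (b), the vector field is locally Lipschitz near the set $\{m\ge0,\ g\ge0\}$. This set is forward invariant, because on it

- $\dot m_0=u^+\ge0$ when $m_0=0$,
- $J_{i-1}\ge0\ge J_i$ when $m_i=0$ and $i\ge1$,
- $\dot g_i\ge0$ when $g_i=0$.

So (9) holds on the whole interval of existence. It bounds the solution, which therefore exists for all $t\ge0$. ∎

## APPENDIX B: PROOF OF PROPOSITION 1

While a solution is in $\mathcal X$, it is bounded by (9) and satisfies

$$
\dot M=u-\omega_mM,\qquad \dot g_{avg}\le\frac snM-\omega_gg_{avg}.\tag{15}
$$

As at the end of Appendix A, the inequalities $m\ge0$ and $g\ge0$ are preserved while $u\ge0$ and $L>0$.

*Case 1.* On $\mathcal R$ we have $|e-H\gamma|=|h(0)-h(g_{avg})|\le H\gamma$, so $0\le e\le2H\gamma$. Hence $\dot u\ge0$ at $u=0$. At the upper bound on $u$ we have $\dot u\le0$, because (8) gives $2k_uH\le n\omega_m\omega_g\omega_u/s$. By (15), $\dot M\le0$ and $\dot g_{avg}\le0$ at their respective upper bounds. Finally, $e\ge0$ gives $L(t)\ge L(0)\exp(-\omega_Lt/\tau)>0$. The solution therefore stays in $\mathcal R$ for all $t\ge0$.

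*Case 2.* While $u>0$ and $L>0$, the inequality $\dot u\le k_uT-\omega_uu$ and (15) give

$$
u+M+g_{avg}\le C\big(\exp(-\nu t)+k_u\big),
$$

where $C,\nu>0$ do not depend on $k_u$, $\tau$ or $x(0)\in\mathcal K$. Fix $t_0$ so that, for all small $k_u$, the right-hand side at $t_0$ is below the three upper bounds that define $\mathcal R$.

For $t\le t_0$, the bound $e\ge-\alpha$ gives

$$
u(t)\ge u(0)\exp(-\omega_ut_0)-k_u\alpha t_0,\qquad
L(t)\ge L(0)\exp(-\omega_Lt_0/\bar\tau)-\frac{|\phi(-\alpha)|\,t_0}{\tau}.
$$

Both lower bounds are positive, uniformly on $\mathcal K$, when $k_u$ and $1/\tau$ are small. The solution then stays in $\mathcal X$ up to time $t_0$, and $x(t_0)\in\mathcal R$. Case 1 applies from then on. ∎
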